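# Hybrid Monte-Carlo on Hilbert Spaces for Singular Wick-Polynomial Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hilbert-space Hybrid Monte-Carlo (HMC) algorithm of Beskos, Pinski, Sanz-Serna and Stuart is well defined and reversible for targets with a suitable density with respect to a Gaussian measure $\pi_0$. We extend this theorem to a class of targets $\pi$ that are *singular* with respect to $\pi_0$. They are Gibbs measures on a torus whose interaction is a Wick-ordered polynomial of even degree $n\ge4$ with positive leading coefficient. The standard deviations of $\pi_0$ in the Fourier basis decay like $j^{-\kappa}$, with $\frac{n-2}{2n-2}<\kappa\le\frac{n-1}{2n}$. For the fractional $\Phi^4_d$ model with covariance $(1-\Delta)^{-\alpha}$, this is the range $d/3<\alpha\le 3d/8$.

For these targets and any fixed palindromic composition of kicks and rotations, we prove the following. (i) If the kicks form a quadrature rule that is exact at the frequencies $2,4,\dots,n$, the spectrally truncated algorithms converge to a $\pi$-reversible algorithm with almost surely positive acceptance probability. (ii) Otherwise the mean acceptance probability at stationarity tends to zero. This happens for the original Strang splitting whenever the step is smaller than $\pi$ and the integration time is not a multiple of $\pi$. (iii) Exact rules exist for every $n$, and for $n=4$ two force evaluations per step suffice.

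## 1. Introduction

Beskos, Pinski, Sanz-Serna and Stuart [5] constructed a version of HMC [10] for measures on a Hilbert space of the form

$$\frac{d\pi}{d\pi_0}(q)\propto\exp(-\Phi(q)),\qquad \pi_0=N(0,\mathcal C).\tag{1}$$

Their main result [5, Theorem 3.3] is that the algorithm defines a $\pi$-reversible chain in infinite dimensions. Its $N$-dimensional truncations can be run with a step size independent of $N$ [5, Theorem 4.1]. We show that absolute continuity is not necessary for either conclusion. We consider the measures formally given by

$$\pi(dq)\propto\exp\Big(-\Phi(q)-\int_{\mathbb T^d}:\!P(q(x))\!:dx\Big)\,\pi_0(dq),\tag{2}$$

where $P$ is a polynomial and the colons denote Wick ordering. When $\pi_0$ is rough enough, the truncations of (2) converge to a measure singular with respect to $\pi_0$.

Later work on this algorithm has stayed within (1). Reversibility was derived from the Cameron–Martin theorem in [4]. Glatt-Holtz, Krometis and Mondaini [12], the closest work to ours, extended it to surrogate forces and position-dependent velocity laws. They also give an abstract criterion, which they verify in infinite dimensions by showing that each kick preserves the Gaussian measure class. Convergence to equilibrium for targets (1) is studied in [7, 13, 22]. The samplers of [15, 23] allow non-Gaussian priors, but use a proposal that is reversible for the prior. For singular targets (2), the Cameron–Martin norm of a single kick diverges in mean square, and the verification cannot be made kick by kick. We know of no earlier Metropolis-adjusted HMC algorithm that has been shown to be well defined for such targets.

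We find that the divergences cancel over a whole trajectory if and only if the kick lengths satisfy $n/2$ linear equations, where $n=\deg P$. This holds for palindromic splittings and under Conditions 3.1–3.3 below. Theorem 3.1 gives sufficiency and contains [5, Theorem 3.3] as the case $P=0$. Theorem 3.2 gives necessity, and shows that the integrator of [5] has to be changed. Like the theorem they extend, these results concern existence, reversibility and acceptance probabilities. They make no assertion about mixing.

Several ingredients come from elsewhere. The link between splitting methods and quadrature rules is familiar for near-integrable systems [19], trigonometric fitting goes back to [11], and splittings were tuned for HMC on Gaussian targets in [6]. We construct the target by the variational method of Barashkov and Gubinelli [2], in the form used in [21]. For quartic models the singularity, and its threshold, are known [3, 14, 18]. We give a proof because we need a particular decomposition of the samples. Our bound on Feynman integrals is a Hölder inequality of the type studied in [1], and we estimate random multilinear forms by trace moments, as in [9].

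Section 2 reviews splitting HMC in finite dimensions. Section 3 presents the algorithm and the results, whose proofs are gathered in Section 4. Section 5 gives examples and Section 6 concludes.

## 2. Splitting HMC on $\mathbb R^N$

### 2.1. Numerical Integrator

Let $\mathcal U\in C^1(\mathbb R^N)$ be a potential with force $R=-\nabla\mathcal U$, and put

$$H(q,v)=\tfrac12\langle q,\mathcal C^{-1}q\rangle+\tfrac12\langle v,\mathcal C^{-1}v\rangle+\mathcal U(q).$$

The kick and the rotation of [5] are

$$\Xi_1^w(q,v)=(q,\;v+w\,\mathcal CR(q)),\qquad \Xi_2^t(q,v)=(q(t),\dot q(t)),\quad q(t)=q\cos t+v\sin t .$$

A *splitting* consists of nodes $0=t_0<\dots<t_J=T$ and real weights $w_0,\dots,w_J$. We always take it to be palindromic: $t_{J-i}=T-t_i$ and $w_{J-i}=w_i$. It defines the integrator

$$\Psi=\Xi_1^{w_J}\circ\Xi_2^{t_J-t_{J-1}}\circ\cdots\circ\Xi_1^{w_1}\circ\Xi_2^{t_1-t_0}\circ\Xi_1^{w_0}.$$

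The Strang splitting of [5] has $t_i=ih$ and the weights of the trapezoidal rule.

Let $(q_i,v_i)$ be the state just before kick $i$, and let $R_i=R(q_i)$. Then

$$q_i=q(t_i)+\sum_{j<i}w_j\sin(t_i-t_j)\,\mathcal CR_j,\qquad v_i=\dot q(t_i)+\sum_{j<i}w_j\cos(t_i-t_j)\,\mathcal CR_j.\tag{3}$$

### 2.2. Accept/Reject Rule

Rotations conserve the quadratic part of $H$. Hence $\Delta H=H\circ\Psi-H$ is

$$\Delta H=\mathcal U(q_J)-\mathcal U(q_0)+\sum_{i=0}^Jw_i\big\langle R_i,\;v_i+\tfrac12w_i\,\mathcal CR_i\big\rangle.\tag{4}$$

The proposal $q_J$ is accepted with probability $a=1\wedge e^{-\Delta H}$. The map $\Psi$ preserves volume and is time-reversible. Thus, when $(q,v)$ has density proportional to $e^{-H}$, the usual detailed balance identity [10] holds for every bounded measurable $\varphi$:

$$\mathbb E[\varphi(q,q_J)\,a]=\mathbb E[\varphi(q_J,q)\,a].\tag{5}$$

### 2.3. The Leading Energy Error

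The part of (4) that is linear in $\mathcal U$ is

$$\mathcal E[\mathcal U](q,v)=\mathcal U(q(T))-\mathcal U(q(0))-\sum_iw_i\,\frac{d}{dt}\mathcal U(q(t))\Big|_{t=t_i}.\tag{6}$$

This is the error of a quadrature rule. If $\mathcal U$ is an even polynomial of degree $n$, then $\mathcal U(q(t))=\sum_\nu u_\nu e^{\mathrm i\nu t}$, where $\nu$ is even and $|\nu|\le n$. In that case

$$\mathcal E[\mathcal U]=\sum_\nu u_\nu e_\nu,\qquad e_\nu=e^{\mathrm i\nu T}-1-\mathrm i\nu\sum_jw_je^{\mathrm i\nu t_j}.\tag{7}$$

Since $e_0=0$ and $e_{-\nu}=\overline{e_\nu}$, the equations $e_2=e_4=\dots=e_n=0$ make (6) vanish identically, in every dimension.

## 3. The Algorithm

### 3.1. Assumptions on $\pi_0$, $P$ and $\Phi$

Let $\{\phi_j\}_{j\ge1}$ be the real trigonometric orthonormal basis of $L^2(\mathbb T^d)$, $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, ordered by the size of the frequency $k_j$. Then $1+|k_j|\asymp j^{1/d}$. We write $\langle\cdot,\cdot\rangle$ for the $L^2$ pairing. For $s\in\mathbb R$, the space $\mathcal H^s$ has norm $|q|_s^2=\sum_jj^{2s}\langle q,\phi_j\rangle^2$. A superscript $N$ denotes projection onto $\mathcal H_N=\operatorname{span}(\phi_1,\dots,\phi_N)$.

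Let $\mathcal C\phi_j=\lambda_j^2\phi_j$ with $\lambda_j>0$, let $\pi_0=N(0,\mathcal C)$, and let $\pi_{0,N}$ be its marginal on $\mathcal H_N$. Put

$$\kappa_p=\frac{p-1}{2p}.$$

**Condition 3.1.** *Either $P$ has even degree $n\ge4$ and leading term $gz^n/n$ with $g>0$, or $P=0$, in which case we set $g=0$ and $n=4$. Moreover $\lambda_j\asymp j^{-\kappa}$ for some $\kappa>\kappa_{n-1}$.*

**Condition 3.2.** *For some real $\ell<\kappa-\frac12$, the function $\Phi:\mathcal H^\ell\to\mathbb R$ is Fréchet differentiable and $f=-D\Phi:\mathcal H^\ell\to\mathcal H^{-\ell}$ is continuous.*

**Condition 3.3.** *For each $\epsilon>0$, the function $\Phi(q)+\epsilon|q|_\ell^2$ is bounded below on $\mathcal H^\ell$.*

These conditions are assumed from now on. The measure $\pi_0$ is carried by $\mathcal H^\ell$, which may be a space of distributions. We call

$$g>0,\qquad \kappa_{n-1}<\kappa\le\kappa_n$$

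the *singular regime*.

Any separable Hilbert space with a covariance eigenbasis can be identified with $L^2(\mathbb T^d)$ and the basis $\{\phi_j\}$. The setting of [5] is therefore the case in which $P=0$, $\kappa>\frac12$, $\ell\ge0$ and $f$ is globally Lipschitz.

### 3.2. Target Measure

Let $G_N(x,y)=\sum_{j\le N}\lambda_j^2\phi_j(x)\phi_j(y)$, and let $\mathrm{He}_m(z;c)$ be the monic Hermite polynomial with variance $c$. For $q\in\mathcal H_N$ put $:\!q^m\!:(x)=\mathrm{He}_m(q(x);G_N(x,x))$, and extend this notation linearly to polynomials. Define

$$U_N(q)=\int:\!P(q)\!:dx,\qquad U_N^0(q)=\frac gn\int:\!q^n\!:dx,$$

$$\pi_N(dq)\propto e^{-\Phi(q)-U_N(q)}\,\pi_{0,N}(dq).$$

The variance of $U_N^0$ under $\pi_{0,N}$ is

$$\sigma_N^2=\frac{g^2(n-1)!}{n}\iint G_N(x,y)^n\,dx\,dy.\tag{8}$$

**Proposition 3.1.** *The measures $\pi_N$ converge weakly on $\mathcal H^\ell$ to a probability measure $\pi$. If $P=0$, then $\pi$ is given by (1). In the singular regime, $\sigma_N\to\infty$ and $\pi$ is singular with respect to $\pi_0$.*

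This is the meaning of (2). On phase space we use $\Pi_N=\pi_N\otimes\pi_{0,N}$ and $\Pi=\pi\otimes\pi_0$.

### 3.3. Numerical Integrator

**Definition 3.1.** *A splitting is* fitted *if $e_2=e_4=\dots=e_n=0$ in (7).*

**Proposition 3.2.**

*(i) Repeating a fitted step any number of times gives a fitted splitting.*

*(ii) For every even $n\ge4$ and $0<h<\pi$ there is a fitted step of length $h$ with $n+1$ equally spaced nodes.*

*(iii) For $n=4$ and $0<h<2\pi/3$, the step with nodes $0,h/2,h$ and the following weights is fitted:*

$$w_0=w_2=\frac{\sin h}{2(1+2\cos h)},\qquad w_1=\frac{(1+\cos h)\sin h}{1+2\cos h}.\tag{9}$$

*(iv) The Strang splitting with $0<h<\pi$ and $\sin T\ne0$ is not fitted.*

### 3.4. Accept/Reject Rule

Fix a splitting that does not depend on $N$. Let $\Psi_N$, $\Delta H_N$ and $a_N$ be the objects of Section 2 for the potential $\mathcal U=\Phi+U_N$ on $\mathcal H_N$. Our main result is the following.

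**Theorem 3.1.** *Assume Conditions 3.1–3.3. In the singular regime, assume also that the splitting is fitted. Then:*

*(i) $\Psi_N(q^N,v^N)$ and $\Delta H_N(q^N,v^N)$ converge in $\Pi$-probability to Borel maps $\Psi(q,v)\in\mathcal H^\ell\times\mathcal H^\ell$ and $\Delta H(q,v)\in\mathbb R$.*

*(ii) The law of $(q,v,\Psi_N,\Delta H_N)$ under $\Pi_N$ converges weakly to the law of $(q,v,\Psi,\Delta H)$ under $\Pi$. In particular, with $a=1\wedge e^{-\Delta H}$,*

$$\lim_{N\to\infty}\int a_N\,d\Pi_N=\int a\,d\Pi>0.$$

*(iii) The algorithm in Table 1 defines a Markov chain that is reversible with respect to $\pi$.*

> **HMC on $\mathcal H^\ell$ for the target (2).** Given the current state $q$:
>
> (i) Draw $v\sim\pi_0$ and compute $(q^\star,v^\star)=\Psi(q,v)$.
>
> (ii) Move to $q^\star$ with probability $a(q,v)$; otherwise remain at $q$.
>
> *Table 1: One transition. The maps are defined up to $\Pi$-null sets, which do not affect a chain whose initial law is absolutely continuous with respect to $\pi$.*

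For $P=0$, continuity of $f$ shows that the limits in (i) exist at every point and are given by (3) and (4). With trapezoidal weights we recover the algorithm and the main theorem of [5]. The substance of Theorem 3.1 lies in the singular regime, where its hypothesis on the splitting is also necessary.

**Theorem 3.2.** *Assume Conditions 3.1–3.3 and the singular regime. For any fixed splitting, $\Delta H_N/\sigma_N^2$ converges in $\Pi_N$-probability to*

$$\beta=2^{-n}\sum_{\nu=2,4,\dots,n}\binom{n}{(n+\nu)/2}|e_\nu|^2.\tag{10}$$

*If the splitting is not fitted, then $\beta>0$ and $\int a_N\,d\Pi_N\to0$.*

## 4. Proofs and Finite-Dimensional Approximation

We expand the integrator into finitely many terms indexed by trees. All but three kinds of term converge, and we compute the exceptions explicitly.

Below, $K$ denotes constants independent of the truncation levels, and $\|q\|=|\mathcal C^{-1/2}q|_0\asymp|q|_\kappa$ is the Cameron–Martin norm. Fix $\kappa'$ with $\max(\kappa_{n-1},\kappa-\frac12)<\kappa'<\kappa$. If $\kappa>\kappa_n$, take also $\kappa'>\kappa_n$. The embedding $\mathcal H^\kappa\subset\mathcal H^{\kappa'}$ is compact, and $\mathcal H^{\kappa'}\subset\mathcal H^\ell$.

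We use three standard facts about Gaussian variables [16]. The expectation of a product of Wick products is a sum over pairings that never pair two factors of the same Wick product. All $L^p$ norms, $1\le p<\infty$, of a polynomial of bounded degree are comparable. Finally,

$$\mathrm{He}_m(z+z';c)=\sum_k\binom mk\mathrm{He}_k(z;c)\,z'^{\,m-k}.\tag{11}$$

### 4.1. Preliminaries

For a symmetric kernel $G$, put $[G]_p=\sup_x\|G(x,\cdot)\|_{L^p}$. The $\phi_j$ are uniformly bounded, so the Hausdorff–Young inequality gives

$$\Big[\sum_j\gamma_j\,\phi_j\otimes\phi_j\Big]_p\le K\Big(\sum_j|\gamma_j|^{p/(p-1)}\Big)^{(p-1)/p},\qquad p\ge2.$$

Therefore $G_N$ and $G_N'=\sum_{j\le N}j^{-2\kappa'}\phi_j\otimes\phi_j$ converge in $[\cdot]_{n-1}$. If $\kappa>\kappa_n$, they also converge in $[\cdot]_n$.

**Lemma 4.1.** *Consider a finite loopless multigraph with all degrees at most $n$, in which no two vertices are joined by $n$ edges. Its edges can be partitioned into $n-1$ forests. If each edge $e=ab$ carries a symmetric kernel $G_e$, then*

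$$\int\prod_{e=ab}|G_e(x_a,x_b)|\prod_adx_a\le\prod_e[G_e]_{n-1}.$$

*Proof.* By the theorem of Nash-Williams [20], the edges of a loopless multigraph split into $n-1$ forests if every set of $k\ge2$ vertices spans at most $(n-1)(k-1)$ edges. For $k=2$ this is our hypothesis. For $k\ge3$ there are at most $nk/2\le(n-1)(k-1)$ edges, because $n\ge4$.

Apply Hölder's inequality with one factor for each forest, all with exponent $n-1$. Then integrate each forest starting from its leaves. The torus has volume one, so the bound follows. □

We refer to $n$ parallel edges as an *$n$-fold edge*. When all degrees are at most $n$, its two endpoints form a connected component.

Let $(B_r)_{r\in[0,1]}$ be a Brownian motion in $\mathcal H^\ell$ with $X=B_1\sim\pi_0$. Let $V\sim\pi_0$ be independent of $B$, and put $X(t)=X\cos t+V\sin t$. By a *Gaussian field* we mean one of the $B_r$ or $X(t)$; this includes $\dot X(t)=X(t+\pi/2)$. Any two such fields satisfy $\mathbb E[Z^N(x)\widetilde Z^M(y)]=c\,G_{N\wedge M}(x,y)$, where $|c|\le1$ and $c$ does not depend on $N$ or $M$.

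**Definition 4.1.** *Take a finite tree. Attach to each vertex $a$ a truncation level $N_a$, some Gaussian fields $Z_{a,i}$ and some open legs. The* valence *of $a$ is its total number of edges, fields and open legs, and must be at most $n$. If there are $p$ open legs, with leg $k$ at vertex $a(k)$, the associated* tree term *is the random $p$-linear form on $\mathcal H^{\kappa'}$*

$$\mathsf T(\theta_1,\dots,\theta_p)=\int\prod_{\text{edges }ab}G_{N_a\wedge N_b}(x_a,x_b)\prod_a:\!\prod_iZ_{a,i}^{N_a}(x_a)\!:\;\prod_{k=1}^p\theta_k^{N_{a(k)}}(x_{a(k)})\prod_adx_a .$$

*Averages of such forms over the Brownian times $r$ are also called tree terms.*

In the singular regime, three kinds of tree term are *exceptional*:

- (E1) one vertex, of valence $n$, and no open leg;
- (E2) one vertex, of valence $n$, and one open leg;
- (E3) two vertices, both of valence $n$, and no open leg.

If $\kappa>\kappa_n$, no term is exceptional. If $P=0$, no tree terms will occur.

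**Lemma 4.2.** *Let $g>0$. As the truncation levels tend to infinity, independently of one another, the following converge in all moments:*

*(i) every non-exceptional tree term, in the norm of $p$-linear forms on $\mathcal H^{\kappa'}$;*

*(ii) $\mathsf T-\mathbb E\mathsf T$, for $\mathsf T$ of type (E3);*

*(iii) the vector $\mathcal C\,(:\!Z_1^N\cdots Z_{n-1}^N\!:)^N$, in $\mathcal H^{\kappa-1/2}$, for any Gaussian fields $Z_i$.*

*The convergence is uniform in the Brownian times.*

*Proof.* Consider a loopless graph with degrees at most $n$ and kernels of the form $G_N$ or $G_N'$. If it has no $n$-fold edge, then Lemma 4.1 and multilinearity show that its integral converges as all levels tend to infinity. If $\kappa>\kappa_n$, then $n$-fold edges are also allowed, by Hölder's inequality with $[\cdot]_n$.

Let $\mathsf T$ and $\widetilde{\mathsf T}$ be the same term with two choices of levels, and put $D=\mathsf T-\widetilde{\mathsf T}$.

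If $p=0$, then $\mathbb E[\mathsf T\widetilde{\mathsf T}]$ is a finite combination of such graph integrals, on two copies of the tree. A component with two vertices either consists of two one-vertex trees or is a single two-vertex tree. An $n$-fold edge can therefore occur only in cases (E1) and (E3). In all other cases $\mathbb E[\mathsf T\widetilde{\mathsf T}]$ has a limit, and so $\mathbb ED^2\to0$. In case (E3), the covariance involves only pairings that connect the two copies. These give connected graphs on four vertices, which proves (ii).

If $p=1$, take the inner product of $\mathsf T$ and $\widetilde{\mathsf T}$ in the dual of $\mathcal H^{\kappa'}$. This joins the open legs by an edge with kernel $G'_N$. The graphs are connected, so an $n$-fold edge can occur only in case (E2). We conclude as before.

If $p\ge2$, regard $D$ as an operator from $\mathcal H^{\kappa'}$ to $(\mathcal H^{\kappa'})^{\otimes(p-1)}$. The fourth power of its norm as a form is at most $\operatorname{tr}(D^*DD^*D)$. This trace expands into sixteen terms, eight of each sign. The expectation of each is a combination of graph integrals on four copies of the tree, joined cyclically through their open legs. The graphs are connected and have at least four vertices, so they contain no $n$-fold edge. All sixteen expectations have the same limit, and $\mathbb E\operatorname{tr}(D^*DD^*D)\to0$. This proves (i).

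For (iii), the expected inner product of the vectors at levels $N$ and $M$ is a constant times

$$\iint G_{N\wedge M}(x,y)^{n-1}\sum_{j\le N\wedge M}j^{2\kappa-1}\lambda_j^4\,\phi_j(x)\phi_j(y)\,dx\,dy.$$

The first factor converges in $L^1$ and the second converges uniformly.

Comparability of moments gives convergence in all moments. The Brownian times enter only through coefficients bounded by one, which gives the uniformity. □

### 4.2. Finite-Dimensional Approximations of the Target

Define

$$y_r^N=-g\,\mathcal C\big(:\!(B_r^N)^{n-1}\!:\big)^N,\qquad Y_N=\int_0^1y_r^N\,dr,\qquad W_N=X^N+Y_N.$$

Here the Wick power of $B_r^N$ is taken with its own variance $rG_N(x,x)$. Thus $y^N$ is a martingale, and $y_1^N=-\mathcal C\,DU_N^0(X^N)$. By Lemma 4.2(iii), $Y_N\to Y$ and $W_N\to W=X+Y$ in $\mathcal H^\ell$, in all moments.

For a trigonometric polynomial $\Theta$, put

$$Q(\Theta)=1+\|\Theta\|^2+\|\Theta\|_{L^n}^n,\qquad \rho=1-\frac1{2n}.$$

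For $\Theta\in\mathcal H_N$, define $\mathcal R_N(\Theta)$ by

$$U_N(W_N+\Theta)=U_N^0(X^N)+DU_N^0(X^N)(Y_N+\Theta)+\frac gn\|\Theta\|_{L^n}^n+\mathcal R_N(\Theta).\tag{12}$$

**Lemma 4.3.** *Let $g>0$. For $M\ge N$ and $\Theta\in\mathcal H_N$,*

$$|\mathcal R_N(\Theta)|\le A_N\,Q(\Theta)^\rho,\qquad|\mathcal R_M(\Theta)-\mathcal R_N(\Theta)|\le A_{N,M}\,Q(\Theta)^\rho.$$

*The random variables $A_N$ and $A_{N,M}$ do not depend on $\Theta$. Every moment of $A_N$ is bounded, and every moment of $A_{N,M}$ tends to zero as $N\to\infty$, uniformly in $M\ge N$.*

*Proof.* By (11), $\mathcal R_N(\Theta)$ is a fixed linear combination of

$$\mathcal R_N(0),\qquad\int\big(:\!W_N^{n-1}\!:-:\!(X^N)^{n-1}\!:\big)\Theta,\qquad\int:\!W_N^k\!:\Theta^m,$$

where $0\le k\le n-2$, $1\le m\le n-k$ and $m<n$.

Expand the first two expressions in powers of $Y_N$. Each factor $Y_N$ adds a vertex. The terms of types (E1)–(E3) are exactly those removed in (12), so Lemma 4.2(i) and $|\Theta|_{\kappa'}\le KQ^{1/2}$ give the required bounds. The terms with $k=0$ do not depend on $N$ and are at most $Q^{1-1/n}$. It remains to treat $1\le k\le n-2$.

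*Step 1: a deterministic bound.* Let $\Delta_L$, $L=1,2,4,\dots$, be smooth Littlewood–Paley blocks. Put

$$\gamma=\frac{k}{n-2}\in(0,1],\qquad\|Z\|_{(k)}=\sum_LL^{-d\kappa\gamma}\|\Delta_LZ\|_{L^\infty}.$$

Let $S_1=0$. For $L\ge2$, let $S_L$ be a smooth frequency cutoff at a multiple of $L$ so small that $\Delta_LZ$ is orthogonal to $(S_L\Theta)^m$. The $S_L$ are uniformly bounded on $L^n$, and $\|\Theta-S_L\Theta\|_{L^2}\le KL^{-d\kappa}\|\Theta\|$.

Define $p$ by $\frac1p=\frac\gamma2+\frac{1-\gamma}n=\frac{k+2}{2n}$, so that $\frac1p+\frac{m-1}n\le1$. Hölder's inequality and interpolation between $L^2$ and $L^n$ give

$$\|\Theta^m-(S_L\Theta)^m\|_{L^1}\le K\|\Theta-S_L\Theta\|_{L^p}\|\Theta\|_{L^n}^{m-1}\le KL^{-d\kappa\gamma}\|\Theta\|^\gamma\|\Theta\|_{L^n}^{m-\gamma}.$$

Since $\frac\gamma2+\frac{m-\gamma}n\le1-\frac k{2n}\le\rho$, summation over $L$ yields

$$\Big|\int Z\,\Theta^m\Big|\le K\|Z\|_{(k)}\,Q(\Theta)^\rho.$$

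It suffices to prove that $Z_N=\;:\!W_N^k\!:$ converges in $\|\cdot\|_{(k)}$, in all moments.

*Step 2: the two-point function.* The function $\mathbb E[Z_N(x)Z_N(y)]$ is a bounded combination of graph integrals $I(x,y)$ with two fixed vertices $x,y$ of degree $k$. Every other vertex has degree $n$ and is adjacent to $x$ or $y$.

Add $n-1-k$ auxiliary edges between $x$ and $y$. The new graph has no $n$-fold edge, so it splits into $n-1$ forests. The auxiliary edges lie in different forests. After they are deleted, $n-1-k$ of the forests do not connect $x$ to $y$.

For a forest $\mathcal F$, let $I_{\mathcal F}(x,y)$ be the integral of $\prod_{e\in\mathcal F}|G_N|^{n-1}$ over the vertices other than $x,y$. Then $|I|\le\prod_{\mathcal F}I_{\mathcal F}^{1/(n-1)}$. Integration from the leaves shows that $I_{\mathcal F}\le K$ if $\mathcal F$ does not connect $x$ to $y$, and that $\int I_{\mathcal F}(x,y)\,dy\le K$ always. Applying Hölder's inequality to the remaining $k$ forests, we obtain

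$$\sup_x\big\|\mathbb E[Z_N(x)Z_N(\cdot)]\big\|_{L^{(n-1)/k}}\le K.$$

*Step 3: convergence.* The convolution kernel of $\Delta_L$ is bounded in $L^1$, and its norm in the dual of $L^{(n-1)/k}$ is at most $KL^{dk/(n-1)}$. Hence $\mathbb E|\Delta_LZ_N(x)|^2\le KL^{dk/(n-1)}$ for all $x$. Comparability of moments and Bernstein's inequality give, for every $\epsilon>0$ and $1\le b<\infty$,

$$\big(\mathbb E\|\Delta_LZ_N\|_{L^\infty}^b\big)^{1/b}\le K_{b,\epsilon}\,L^{\epsilon+dk/(2n-2)}.$$

The inequality $d\kappa\gamma>dk/(2n-2)$ is equivalent to $\kappa>\kappa_{n-1}$. So the series defining $\|Z_N\|_{(k)}$ converges in every moment, uniformly in $N$. Each Fourier coefficient of $Z_N$ is a sum of tree terms with one open leg, at a vertex of valence $k+1<n$, and converges by Lemma 4.2(i). Thus each block converges, which finishes the proof. □

Let $\mu_N\propto e^{-U_N}\pi_{0,N}$ be the truncated target for $\Phi=0$.

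**Lemma 4.4.**

*(i) There are random vectors $\Theta_N\in\mathcal H_N$, functions of $B$, such that $W_N+\Theta_N\sim\mu_N$ and $\sup_N\mathbb E\|\Theta_N\|^2<\infty$.*

*(ii) $\sup_N\int e^{\epsilon|q|_\ell^2}d\mu_N<\infty$ for some $\epsilon>0$.*

*(iii) The $\mu_N$ converge weakly on $\mathcal H^\ell$ to a probability measure $\mu$.*

*Proof.* If $P=0$, take $\Theta_N=0$ and use Fernique's theorem. Suppose that $g>0$.

Let $\psi$ be either $-\epsilon|q|_\ell^2$ or a smooth, compactly supported function of finitely many coordinates. The Boué–Dupuis formula [8] states that

$$-\log\int e^{-U_N-\psi}d\pi_{0,N}=\min_u\mathbb E\Big[(U_N+\psi)\Big(X^N+\int_0^1u_r\,dr\Big)+\frac12\int_0^1\|u_r\|^2dr\Big].$$

The minimum is over square-integrable $\mathcal H_N$-valued processes adapted to $B^N$. It is attained by the Föllmer drift, for which $X^N+\int u$ has law proportional to $e^{-U_N-\psi}\pi_{0,N}$. This form of the result follows from [17, Proposition 1 and Theorem 4]. The pathwise uniqueness required there holds because $e^{-U_N-\psi}$ is a positive Schwartz function on $\mathcal H_N$, so that the Föllmer drift is smooth.

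Write $u=y^N+\eta$ and $\Theta=\int_0^1\eta_r\,dr$. By the martingale property,

$$\mathbb E\big[DU_N^0(X^N)(Y_N+\Theta)\big]=-\mathbb E\int_0^1\langle y_r^N,\mathcal C^{-1}u_r\rangle\,dr.$$

Also $\mathbb EU_N^0(X^N)=0$. We insert (12) and complete the square. Up to the constant $-\frac12\mathbb E\int\|y_r^N\|^2dr$, the quantity to be minimized becomes

$$\mathcal J_N^\psi(\eta)=\mathbb E\Big[\mathcal R_N(\Theta)+\frac gn\|\Theta\|_{L^n}^n+\psi(W_N+\Theta)+\frac12\int_0^1\|\eta_r\|^2dr\Big].$$

The constant does not depend on $\psi$, so

$$-\log\int e^{-\psi}d\mu_N=\min\mathcal J_N^\psi-\min\mathcal J_N^0.\tag{13}$$

Now use Lemma 4.3, Young's inequality and $\|\Theta\|^2\le\int\|\eta_r\|^2dr$. For some $c>0$,

$$\mathcal J_N^\psi(\eta)\ge c\,\mathbb EQ(\Theta)-K,\qquad\mathcal J_N^\psi(0)\le K.$$

For $\psi=-\epsilon|q|_\ell^2$ this holds when $\epsilon$ is small, because $|W_N+\Theta|_\ell^2\le2|W_N|_\ell^2+KQ(\Theta)$. So the minima are bounded, and minimizers satisfy $\mathbb EQ(\Theta)\le K$. The choice $\psi=0$ gives (i), and (13) gives (ii).

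By (i), the $\mu_N$ are tight on $\mathcal H^\ell$. Let $\psi$ be of the second kind, let $\eta$ minimize $\mathcal J_N^\psi$, and let $M\ge N$. The same $\eta$ is admissible at level $M$, whence

$$\min\mathcal J_M^\psi-\min\mathcal J_N^\psi\le\mathbb E\big[A_{N,M}Q(\Theta)^\rho\big]+K\,\mathbb E|W_M-W_N|_\ell.$$

By Hölder's inequality the right side tends to zero as $N\to\infty$, uniformly in $M\ge N$. The upper limit of the minima is therefore at most their lower limit. By (13), $\int e^{-\psi}d\mu_N$ converges. These integrals determine the finite-dimensional marginals of any limit point, which proves (iii). □

### 4.3. The Energy Error

Write $\mathcal E_N=\mathcal E[U_N^0]$, as in (6). In the singular regime put

$$\mathcal D_N(\Theta)=\mathcal E_N(X^N,V^N)+\partial_q\mathcal E_N(X^N,V^N)\,\Theta^N+\beta\sigma_N^2,\tag{14}$$

with $\beta$ given by (10). Outside the singular regime put $\mathcal D_N=0$. The polynomial $U_N^0$ is even and has degree $n$, so by (7) we also have $\mathcal D_N=0$ for every fitted splitting.

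The next lemma shows that $\mathcal D_N$ contains all the divergences.

**Lemma 4.5.** *There exist a separable Banach space $\mathcal B$, random elements $\mathbf T_{N,M}\in\mathcal B$ that are functions of $(B,V)$, and a continuous map*

$$\Gamma:(\mathbb N\cup\{\infty\})\times\mathcal B\times\mathcal H^{\kappa'}\to\mathcal H^\ell\times\mathcal H^\ell\times\mathbb R$$

*with the following properties. As $M\ge N\to\infty$, $\mathbf T_{N,M}$ converges in probability to some $\mathbf T$. For all $M\ge N$ and $\Theta\in\mathcal H^{\kappa'}$, at the initial point $q=(W_M+\Theta)^N$, $v=V^N$, we have*

$$\big(\Psi_N(q,v),\;\Delta H_N(q,v)-\mathcal D_N(\Theta)\big)=\Gamma(N,\mathbf T_{N,M},\Theta).$$

*Proof.* Put $F_i=-DU_N(q_i)=-(:\!P'(q_i)\!:)^N$ and $\zeta_i=\mathcal Cf(q_i)^N$. Equation (3) reads

$$\begin{aligned}q_i&=X^N(t_i)+\cos t_i\,(Y_M+\Theta)^N+\sum_{j<i}w_j\sin(t_i-t_j)(\mathcal CF_j+\zeta_j),\\ v_i&=\dot X^N(t_i)-\sin t_i\,(Y_M+\Theta)^N+\sum_{j<i}w_j\cos(t_i-t_j)(\mathcal CF_j+\zeta_j).\end{aligned}\tag{15}$$

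*Step 1: the trajectory.* We claim that $\langle F_i,\theta\rangle$ is a finite linear combination of tree terms, with coefficients independent of $N$ and $M$. In each term one open leg holds $\theta$, and the others hold vectors from $\{\Theta,\zeta_0,\dots,\zeta_{i-1}\}$.

To see this, expand $:\!P'(q_i)\!:$ around $X^N(t_i)$ by (11). This produces a vertex of level $N$ and valence at most $n$, carrying a Wick power of $X^N(t_i)$. The other factors are of three kinds:

- A factor $\Theta^N$ or $\zeta_j$ fills an open leg.
- A factor $(Y_M)^N$ is an edge $G_N$ to a vertex of level $M$ with $n-1$ fields $B_r$.
- A factor $\mathcal CF_j$ is an edge $G_N$ to one of the trees representing $F_j$.

The claim follows by induction on $i$.

The single vertex of valence $n$ whose only open leg holds $\theta$ contributes to $\mathcal CF_i$ a vector covered by Lemma 4.2(iii). Every other term is non-exceptional. Once its other legs are filled, it is an element of $\mathcal H^{-\kappa'}$, which $\mathcal C$ maps continuously into $\mathcal H^\kappa\subset\mathcal H^\ell$. Moreover $(N,q)\mapsto f(q)^N$ is continuous from $(\mathbb N\cup\{\infty\})\times\mathcal H^\ell$ to $\mathcal H^{-\ell}$, and $\mathcal C$ maps $\mathcal H^{-\ell}$ continuously into $\mathcal H^{\kappa'}$.

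Include in $\mathbf T_{N,M}$ the vectors $X^N,V^N,(Y_M)^N$ and the finitely many forms and vectors just described. The forms have finite rank, so they lie in separable spaces. By induction, the vectors $q_i,v_i,\mathcal CF_i\in\mathcal H^\ell$ and $\zeta_i\in\mathcal H^{\kappa'}$ are continuous functions of $(N,\mathbf T_{N,M},\Theta)$. So is $\Psi_N=(q_J,\,v_J+w_J(\mathcal CF_J+\zeta_J))$.

*Step 2: expansion of the energy error.* By (4), $\Delta H_N$ is the sum of

$$\Phi(q_J)-\Phi(q_0)+\sum_iw_i\big\langle f(q_i),\;v_i+w_i\mathcal CF_i+\tfrac12w_i\zeta_i\big\rangle,$$

which is continuous by Step 1, and

$$U_N(q_J)-U_N(q_0)+\sum_iw_i\big\langle F_i,\;v_i+\tfrac12w_i\mathcal CF_i\big\rangle.\tag{16}$$

Expand (16) into tree terms as in Step 1. The field $\dot X(t_i)$ is independent of $X(t_i)$, so its product with a Wick power of $X(t_i)$ is again a Wick product. Add all non-exceptional terms to $\mathbf T_{N,M}$. Outside the singular regime the proof is now complete.

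In the singular regime, the terms of type (E1) sum to $\mathcal E_N(X^N,V^N)$. The terms of type (E2) whose leg holds $\Theta$ sum to $\partial_q\mathcal E_N(X^N,V^N)\Theta^N$. A term of type (E2) whose leg holds $\zeta_j$ equals

$$\big\langle\mathcal C(:\!Z_1^N\cdots Z_{n-1}^N\!:)^N,\;f(q_j)\big\rangle.$$

Its first factor converges in $\mathcal H^\ell$ by Lemma 4.2(iii), and we add this factor to $\mathbf T_{N,M}$. We also add the centred terms of type (E3), which converge by Lemma 4.2(ii). It remains to show that the expectations of the terms of type (E3) sum to $\beta\sigma_N^2$.

*Step 3: the divergent constant.* Let $F(t)=-DU_N^0(X^N(t))$ and $t_{ij}=t_i-t_j$. In a term of type (E3), the second vertex comes either from $Y_M$ or from a kick. These terms therefore sum to $\partial_q\mathcal E_N(X^N,V^N)(Y_M)^N+S$, where

$$\begin{aligned}S={}&-\sum_jw_j\sin(T-t_j)\langle F(T),\mathcal CF(t_j)\rangle+\frac12\sum_iw_i^2\langle F(t_i),\mathcal CF(t_i)\rangle\\&+\sum_{j<i}w_iw_j\big\langle\sin t_{ij}\,\dot F(t_i)+\cos t_{ij}\,F(t_i),\;\mathcal CF(t_j)\big\rangle.\end{aligned}$$

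The pairing formula, (8) and $\int_0^1r^{n-1}dr=1/n$ give

$$\mathbb E\langle F(t),\mathcal CF(t')\rangle=n\sigma_N^2\cos^{n-1}(t-t'),\qquad\mathbb E\langle F(t),Y_M\rangle=\sigma_N^2\cos^{n-1}t.\tag{17}$$

Put $\chi(t)=\cos^nt$. The first identity yields

$$\mathbb ES=\sigma_N^2\Big(\sum_jw_j\chi'(T-t_j)-\frac12\sum_{i,j}w_iw_j\chi''(t_{ij})\Big).$$

The derivative of $U_N^0(q(t))$ with respect to $q$, at $(X^N,V^N)$ and in the direction $(Y_M)^N$, is $-\cos t\,\langle F(t),Y_M\rangle$. By the second identity its mean is $-\sigma_N^2\chi(t)$. Using (6), we find that the total expectation, divided by $\sigma_N^2$, is

$$1-\chi(T)+\sum_jw_j\big(\chi'(t_j)+\chi'(T-t_j)\big)-\frac12\sum_{i,j}w_iw_j\chi''(t_{ij}).\tag{18}$$

On the other hand, (7) gives

$$\tfrac12|e_\nu|^2=1-\cos\nu T-\nu\sum_jw_j\big(\sin\nu t_j+\sin\nu(T-t_j)\big)+\frac{\nu^2}2\sum_{i,j}w_iw_j\cos\nu t_{ij}.$$

This is (18) with $\cos\nu t$ in place of $\chi$. Finally,

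$$\chi(t)=2^{-n}\sum_{\nu\text{ even},\,|\nu|\le n}\binom n{(n+\nu)/2}\cos\nu t,$$

and the coefficients sum to one. Hence (18) equals $\beta$. □

### 4.4. Passage to the Limit and Reversibility

We begin with two observations that the remaining proofs share.

*Reweighting.* Condition 3.3 and Lemma 4.4(ii) give $\sup_N\int e^{-2\Phi}d\mu_N<\infty$. The continuous weight $e^{-\Phi(q)}$ is thus uniformly integrable, and $\int e^{-\Phi}d\mu_N\to\int e^{-\Phi}d\mu\in(0,\infty)$. Consequently, weak convergence of joint laws that include $q$ passes from $\mu_N$ to $\pi_N\propto e^{-\Phi}\mu_N$. In particular $\pi_N$ converges to $\pi\propto e^{-\Phi}\mu$, which is equivalent to $\mu$.

*A limiting decomposition.* By Lemma 4.4(i), the vectors $(B,V,W,\mathbf T,\Theta_N)$ are tight, with the last component in $\mathcal H^{\kappa'}$. Every subsequence has a further subsequence converging in law to some $(B,V,W,\mathbf T,\Theta)$. The law of the first four components does not depend on $N$, so $W$ and $\mathbf T$ are still the same functions of $(B,V)$. In the limit, $V$ is independent of $(B,\Theta)$ and $W+\Theta\sim\mu$. Lower semicontinuity gives $\mathbb E\|\Theta\|^2<\infty$.

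For fixed $N$, the maps $\Psi_N$, $\Delta H_N$ and $U_N^0$ are continuous, and $W_M\to W$ in probability. We may therefore choose $M(N)\ge N$ such that replacing the argument $(W+\Theta)^N$ by $(W_{M(N)}+\Theta)^N$ changes these three quantities by amounts tending to zero in probability.

*Proof of Proposition 3.1.* Convergence has just been proved, and $\mu=\pi_0$ when $P=0$. Consider the singular regime. The quantity

$$\iint G_N^n=\sum_{j_1,\dots,j_n\le N}\lambda_{j_1}^2\cdots\lambda_{j_n}^2\Big(\int\phi_{j_1}\cdots\phi_{j_n}\Big)^2$$

is nondecreasing in $N$ and in each $\lambda_j$. Its limit is therefore at least a positive multiple of

$$\sum_{k_1+\dots+k_n=0}\;\prod_i(1+|k_i|)^{-2d\kappa},$$

where the sum is over $k_i\in\mathbb Z^d$. For each dyadic $L$, the terms with $L\le|k_i|<2L$ for all $i<n$ contribute at least $cL^{d(n-1-2n\kappa)}\ge c$. Hence $\sigma_N\to\infty$.

Under $\pi_0$, we have $U_N^0(q^N)/\sigma_N^2\to0$ in $L^2$. On the other hand, the tree expansion, Lemma 4.2 and (17) give

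$$U_N^0\big((W_{M(N)}+\Theta)^N\big)=U_N^0(X^N)-\langle F(0),\Theta\rangle-\sigma_N^2+O_{\mathbb P}(1).$$

The first two terms are $O_{\mathbb P}(\sigma_N)$, because $\mathbb E\|\mathcal CF(0)\|^2=n\sigma_N^2$ and $\|\Theta\|<\infty$. So $U_N^0(q^N)/\sigma_N^2\to-1$ in $\mu$-probability, and hence in $\pi$-probability. Along a subsequence both limits hold almost surely, which proves singularity. □

*Proof of Theorem 3.1.* Under the hypotheses, $\mathcal D_N=0$. On the space of the limiting decomposition, Lemma 4.5 with $M=M(N)$ gives

$$(\Psi_N,\Delta H_N)\big((W+\Theta)^N,V^N\big)\longrightarrow\Gamma(\infty,\mathbf T,\Theta)$$

in probability, along the full sequence $N\to\infty$. The pair $(W+\Theta,V)$ has law $\mu\otimes\pi_0$. Thus $(\Psi_N,\Delta H_N)(q^N,v^N)$ is Cauchy in probability under $\mu\otimes\pi_0$, and under the equivalent measure $\Pi$. This proves (i), and shows that

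$$\Gamma(\infty,\mathbf T,\Theta)=(\Psi,\Delta H)(W+\Theta,V)\quad\text{almost surely}.$$

Next apply Lemma 4.5 with $M=N$ and $\Theta=\Theta_N$. Under $\mu_N\otimes\pi_{0,N}$, the vector $(q,v,\Psi_N,\Delta H_N)$ has the law of

$$\big(W_N+\Theta_N,\;V^N,\;\Gamma(N,\mathbf T_{N,N},\Theta_N)\big).$$

Along the chosen subsequence this converges in law to $(W+\Theta,V,\Gamma(\infty,\mathbf T,\Theta))$. The limit has the law of $(q,v,\Psi,\Delta H)$ under $\mu\otimes\pi_0$, whichever subsequence was chosen. So the full sequence converges, and reweighting gives (ii). The limiting mean acceptance probability is positive because $\Delta H$ is finite.

For (iii), let $\varphi$ be bounded and continuous on $\mathcal H^\ell\times\mathcal H^\ell$. By (ii), we can pass to the limit in (5):

$$\int\varphi(q,q^\star)\,a\,d\Pi=\int\varphi(q^\star,q)\,a\,d\Pi.$$

Accepted moves thus contribute a symmetric measure to the joint law of two successive states started from $\pi$. Rejected moves contribute a measure on the diagonal. The joint law is symmetric, which is reversibility. □

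*Proof of Theorem 3.2.* Apply Lemma 4.5 with $M=N$ and $\Theta=\Theta_N$. The variables $\Gamma(N,\mathbf T_{N,N},\Theta_N)$ are tight, being continuous images of a tight family.

By the pairing formula, both $\mathbb E\,\mathcal E_N(X^N,V^N)^2$ and $\mathbb E\|\mathcal C\,\partial_q\mathcal E_N(X^N,V^N)\|^2$ are constant multiples of $\iint G_N^n$. Since $\mathbb E\|\Theta_N\|^2\le K$, the first two terms of (14) are $O_{\mathbb P}(\sigma_N)$. Hence

$$\Delta H_N=\beta\sigma_N^2+O_{\mathbb P}(\sigma_N)$$

under $\mu_N\otimes\pi_{0,N}$. Reweighting gives $\Delta H_N/\sigma_N^2\to\beta$ under $\Pi_N$. If the splitting is not fitted, then $\beta>0$ by (10). Since $\sigma_N\to\infty$, the bounded variables $a_N$ tend to zero in probability and in mean. □

*Proof of Proposition 3.2.* When a step of length $h$ is repeated $I$ times, adjacent kicks merge and $e_\nu$ is multiplied by $\sum_{k<I}e^{\mathrm i\nu kh}$. This proves (i).

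For a palindromic step, $e_\nu=0$ with $\nu\ne0$ is equivalent to

$$\sum_jw_j\cos\nu(t_j-h/2)=\int_0^h\cos\nu(t-h/2)\,dt.\tag{19}$$

The functions $\cos\nu t$, $\nu=0,2,\dots,n$, form a basis of the polynomials of degree at most $n/2$ in $\cos2t$. For $t_j=jh/n$ and $h<\pi$, the $n/2+1$ numbers $\cos(2t_j-h)$, $0\le j\le n/2$, are distinct. So the system (19) for $\nu=0,2,\dots,n$ has a palindromic solution, which proves (ii).

In (iii), the equations (19) are $w_1+2w_0\cos h=\sin h$ and $w_1+2w_0\cos2h=\sin h\cos h$. The weights (9) satisfy both.

For the trapezoidal rule, summing a geometric series gives $e_2=(e^{2\mathrm iT}-1)(1-h\cot h)$. Since $h\cot h<1$ on $(0,\pi)$, this proves (iv). □

## 5. Illustrations

### 5.1. The Fractional $\Phi^4$ Model

Let $\mathcal C=(1-\Delta)^{-\alpha}$ on $\mathbb T^d$, so that $\kappa=\alpha/d$, and let $P$ be a quartic with positive leading coefficient. One may take $\Phi=0$, or the least-squares misfit of finitely many smooth linear observations of the field.

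For $\alpha>3d/8$, Theorem 3.1 applies to every splitting. This includes the $\Phi^4_2$ model.

For $d/3<\alpha\le3d/8$, the target is singular. In dimension three this range is $1<\alpha\le9/8$. By Theorem 3.2, the Strang splitting with $0<h<\pi$ and $\sin T\ne0$ has limiting acceptance rate zero, however small the fixed step is. By Theorem 3.1, the integrator (9) has a positive limiting acceptance rate for every $0<h<2\pi/3$ and every fixed number of steps. It is explicit and uses two new force evaluations per step.

### 5.2. Higher Degrees and the Lower Endpoint

For a sextic interaction the singular regime is $2d/5<\alpha\le5d/12$, and the rule must be exact at the frequencies $2$, $4$ and $6$.

The restriction $\kappa>\kappa_{n-1}$ corresponds to a second divergence. Under $\pi_{0,N}$, the force that $U_N^0$ exerts on the constant mode has variance $g^2(n-1)!\iint G_N^{n-1}$. The computation in the proof of Proposition 3.1 shows that this diverges when $\kappa\le\kappa_{n-1}$. The $\Phi^4_3$ model has $\kappa=1/3=\kappa_3$, so it lies at this endpoint and is not covered.

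## 6. Conclusions

Hilbert-space HMC can be well defined and reversible for targets that are singular with respect to the Gaussian reference measure. For the Wick-polynomial targets of the singular regime, a fixed palindromic splitting has a nonzero limiting acceptance rate exactly when its kicks integrate the frequencies $2,4,\dots,n$ without error. That condition removes the first-order energy error. By (10), it also removes the divergent second-order constant.

Three questions are left open: ergodicity of the limiting chain in the singular regime, the corresponding theorem for lattice discretizations, and the range $\kappa\le\kappa_{n-1}$.
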